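# A Harris Criterion for the ε-Process of the Large-Vocabulary Random Hierarchy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-backward diffusion on hierarchical data has a transition at which the class of a datum is lost. For the ε-process of the Random Hierarchy Model, Sclocchi, Favero, Levi and Wyart derived in mean field a length that diverges as $|\epsilon-\epsilon^*|^{-\nu}$. For data with $d$ tokens, this corresponds to a transition of width $d^{-1/\nu}$. We determine how far this law extends to the actual model, when the vocabulary size $v$ grows at fixed rule density and $d$ is polynomial in $v$. If $\nu\ge2$, the class reconstruction probability drops over the predicted width, up to factors $v^{o(1)}$, at every such length. If $\nu<2$, this holds up to the length $d_c=v^{\nu/(2-\nu)}$, and then the transition stops sharpening. Its width remains $v^{-1/(2-\nu)+o(1)}$ up to $d=d_cv^c$, for an explicit $c>0$. In that case the mean-field law is wrong by a power of $v$, wherever the critical point is placed.

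## 1 Introduction

Noising a datum and then denoising it reveals which of its features are robust. When the data come from a hierarchy of latent variables, deep variables are lost abruptly as the noise grows (Sclocchi, Favero & Wyart, 2025). Sclocchi, Favero, Levi & Wyart (2024) attached a diverging length to this transition and proposed it as a probe of text and images. Their main theoretical result is the law $\xi\sim|\epsilon-\epsilon^*|^{-\nu}$ for the ε-process of the Random Hierarchy Model (RHM). They obtain it by counting the levels that the mean belief in the correct latent symbol needs in order to settle.

The derivation replaces beliefs by their averages, and there are good reasons to hope that this step is harmless. The ε-process puts the same deterministic uncertainty on every token, the neglected fluctuations vanish at large vocabulary, and simulations agree closely with the theory. We show that the exponent itself decides whether the step is harmless. Our results concern the limit $v\to\infty$ at fixed rule density, with data length $d$ polynomial in $v$:

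- We prove that the class is lost over a window of the mean-field width, up to subpolynomial factors. This holds at all polynomial lengths if $\nu\ge2$, and up to $d_c=v^{\nu/(2-\nu)}$ if $\nu<2$.
- For $\nu<2$, we prove a lower bound on the width beyond $d_c$. While $d$ grows by a further small power of $v$, the window shrinks by at most $v^{o(1)}$. No finite exponent describes this range.
- We identify the cause. The random rules give different data slightly different numbers of neighbours. Belief propagation amplifies this disorder through the recursion of a polymer pinning model.

**Organization of the manuscript.** Section 2 recalls the model. Section 3 states the main result and deduces it from three propositions, which are proved in the appendices. Section 4 discusses earlier work.

## 2 Background

### 2.1 The Random Hierarchy Model

The RHM (Cagnetta et al., 2024) has branching factor $s\ge2$, depth $L$ and $v$ symbols per level. At each level, independently, one draws uniformly at random disjoint sets $G_1,\dots,G_v\subset[v]^s$ of size $m$. A *datum of depth $\ell$* starts from a uniform root symbol $a$, its class. Every symbol $b$ is then replaced by a uniform tuple of $G_b$, using the rules of levels $\ell,\dots,1$ in turn. At depth $L$ there are $d=s^L$ tokens.

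We fix a rule density $0<f<1/s$ and take $m=\lfloor fv^{s-1}\rfloor$. We write $\langle\cdot\rangle_\ell$ for the average over data of depth $\ell$ **with the rules held fixed**.

### 2.2 The ε-process and its mean-field theory

Each leaf carries the belief $1-\epsilon+\epsilon/v$ on its true symbol and $\epsilon/v$ on every other symbol. Belief propagation combines the beliefs $\pi_1,\dots,\pi_s$ of the children into that of their parent:
$$\pi(b)\propto\sum_{\sigma\in G_b}\prod_{i=1}^s\pi_i(\sigma_i).$$
The probability of reconstructing the class at depth $\ell$ is $p_\ell(\epsilon)=\langle\pi(a)\rangle_\ell$.

Put $R=1/\pi(a)$. As $v\to\infty$, the mean-field iteration of Sclocchi et al. becomes
$$R\mapsto1-f+fR^s. \tag{1}$$
The condition $sf<1$ is their condition for a transition. Under it, (1) has a stable fixed point $1$ and an unstable fixed point $r>1$. Set
$$\kappa=fr^{s-1}<1,\qquad \lambda=s\kappa>1,\qquad g=s\kappa^2,\qquad \nu=\frac{\log s}{\log\lambda}.$$
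Then $\nu$ is the large-$v$ value of the mean-field exponent, and $\nu<2$ exactly when $g>1$. A deviation from $r$ grows by $\lambda^L=d^{1/\nu}$, so the predicted width of the transition is $d^{-1/\nu}$.

## 3 Random Rules Limit the Sharpness of the Class Transition

Define
$$x_c=\begin{cases}\nu/(2-\nu)&\text{if }\nu<2,\\ \infty&\text{if }\nu\ge2,\end{cases}\qquad\qquad c=\frac{\log s}{7\log(s/f)}.$$

**Main result.** *Fix $s\ge2$, $0<f<1/s$ and $0<\eta<1/4$. Let $v\to\infty$ with $\log d/\log v\to x$, where $0<x<\infty$ and $x\le x_c+c$. Put*
$$\delta_*=v^{-\min(x,x_c)/\nu}.$$
*With probability tending to one over the rules, there are intervals $I\subset J$ of noise levels such that:*

*(a) $|J|\le v^\eta\delta_*$, with $p_L\ge1-\eta$ at the left end of $J$ and $p_L\le\eta$ at its right end;*

*(b) $|I|\ge v^{-\eta}\delta_*$, with $|p_L-\frac12|\le\eta$ throughout $I$.*

Part (b) is the lower bound, and part (a) shows that its exponent is exact for this crossing. To express it as a length, let $\xi(\epsilon)$ be the supremum of $s^\ell$ over the levels with $\frac14\le p_\ell(\epsilon)\le\frac34$. The mean-field iteration gives $\xi(\epsilon)|\epsilon-\epsilon^*|^\nu=O(1)$ at polynomial lengths.

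**Corollary.** *Let $\nu<2$ and $c'<c$. With probability tending to one as $v\to\infty$, for every choice of $\epsilon^*$ there is an interval of noise levels on which*
$$\xi(\epsilon)\ge v^{c'}\,|\epsilon-\epsilon^*|^{-\nu}.$$

*Proof.* Take $x=x_c+c$ and $\eta$ small. On $I$ we have $\xi\ge d$, and on a subinterval of $I$ we have $|\epsilon-\epsilon^*|\ge|I|/4$. ∎

For $s=2$, the condition $\nu<2$ reads $f<1-1/\sqrt2$. It includes the density $f=1/4$ simulated by Sclocchi et al. (2024), for which $\nu\approx1.71$ and $x_c\approx5.9$. Ignoring prefactors, their vocabulary size $v=32$ would place the crossover near depth 29. Their simulations of the ε-process have depth 9.

### 3.1 The mechanism

If the fluctuations of $R$ are kept, (1) becomes the random recursion
$$Z_{j+1}=1-f+fZ_{j,1}\cdots Z_{j,s},\qquad Z_j\in[1,\infty], \tag{2}$$
where the $Z_{j,i}$ are independent copies of $Z_j$. For $s=2$ this is the hierarchical pinning model of Derrida, Hakim & Vannimenus (1992).

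Near $r$, each step of (2) multiplies the variance by $g$. The rules supply a variance of order $1/v$, which reaches order one when $g^\ell=v$, that is, when $s^\ell=v^{x_c}$. Our first proposition says that, from then on, perturbations grow more slowly than any exponential. Write $V(Z)=\mathbb E\min\{(Z-r)^2,1\}$.

**Proposition 1 (Slow growth of perturbations).** *Let $g>1$ and $0<\eta<1$. There is $C=C(s,f,\eta)$ with the following property. Let $Z_j,\tilde Z_j$ solve (2), and suppose that $\mathbb E[1/Z_k]\ge f$ and, under some coupling,*
$$\mathbb E|Z_0-\tilde Z_0|\le C^{-1}V(Z_0)^Ce^{-\eta k}.$$
*Then $|\mathbb E[1/Z_k]-\mathbb E[1/\tilde Z_k]|\le\eta$.*

The other two propositions connect (2) to the RHM. The window can be much narrower than the error $v^{-1/2}$ made at a single level. We must therefore control differences between noise levels, as well as the beliefs themselves.

Fix $0<\alpha<1/10$, then $\gamma>0$ small enough in terms of $\alpha$ and $s$, and put $K=v^\gamma$. Let $1\le\ell_1\le L=O(\log v)$ satisfy $g^{\ell_1}\le v^{1-2\alpha}$, and put $\delta=v^{-\alpha}\lambda^{-\ell_1}$.

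We parametrize the noise by the leaf value $u=1/(1-\epsilon+\epsilon/v)$ of $R$, on a grid of mesh $1/(dv^3)$ in $[\frac{1+r}2,r+1]$. Unnormalized beliefs are polynomials in $u-1$ with nonnegative coefficients and degree at most $d$. Hence $|\partial_u\log R|\le d/(u-1)$, and both $R\wedge K$ and $1/R$ change by at most $v^{-2}$ across a grid cell.

Let $M_\ell(u)$ and $\omega_\ell(u)^2$ be the mean and variance of $R\wedge K$ under $\langle\cdot\rangle_\ell$. A tilde marks quantities computed for the same datum at a second parameter $\tilde u$.

**Proposition 2 (The lower levels).** *With probability tending to one, the following holds for all $1\le\ell\le\ell_1$ and all grid points $u$ with $|M_j(u)-r|\le2v^{-\alpha}$ for every $j<\ell$.*

*(i) Outside a set of depth-$\ell$ data of probability at most $v^{-10}$, we have $R\le K$ and $\pi(b)\le v^{-9/10}$ for all $b\neq a$.*

*(ii) $M_\ell=1-f+fM_{\ell-1}^s+O(v^{-1/3})$.*

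*(iii) $\omega_\ell^2\le v^{-3\alpha/2}$. If $g>1$, then also $\omega_\ell^2\ge K^{-3}g^\ell/v$.*

*(iv) For all grid points $\tilde u$ with $|\tilde u-u|\le\delta$,*
$$M_\ell(\tilde u)-M_\ell(u)=(1+o(1))\lambda^\ell(\tilde u-u)+O(v^{-9}),$$
$$\langle|\tilde R\wedge K-R\wedge K|\rangle_\ell\le2\lambda^\ell|\tilde u-u|+v^{-9}.$$

**Proposition 3 (The upper levels).** *Let $k=L-\ell_1$ satisfy $(s/f)^k\le v^{1/6}$. Start (2) from the law of $R\wedge K$ under $\langle\cdot\rangle_{\ell_1}$. With probability tending to one, $p_L=\mathbb E[1/Z_k]+o(1)$, uniformly over the grid points at which (i) holds at level $\ell_1$.*

### 3.2 Proof of the main result

Fix $B\ge3\nu$, with $B\ge2x_c$ if $\nu<2$. We take $\alpha$ small in terms of $s,f,x,\eta$, and set
$$\ell_1=\lfloor(\min(x,x_c)-B\alpha)\log_sv\rfloor,\qquad k=L-\ell_1.$$
If $g>1$, then $g=s^{1/x_c}$, so in all cases $g^{\ell_1}\le v^{1-2\alpha}$. The definition of $c$ gives $(s/f)^k\le v^{1/7+O(\alpha)}\le v^{1/6}$. Also $\delta=\delta_*v^{O(\alpha)}$. We work on the events of Propositions 2 and 3. The change of variables between $\epsilon$ and $u$ is increasing and uniformly bi-Lipschitz on our range, so we may measure intervals in $u$.

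**A critical point.** Some grid point $u_0$ has $|M_j(u_0)-r|\le v^{-2\alpha}$ for all $j\le\ell_1$. Otherwise every grid point first leaves this band either upwards or downwards, and the two ends of the grid leave in opposite directions at level 0. So two neighbours $u,u'$ leave in opposite directions, at levels $j\le j'$.

Their means differ by at most $v^{-2}$ at every level, so (ii) applies to $u$ up to level $j'$. Since $\lambda>1$, the point $u$ is still outside the band, on its own side, at level $j'$. This is impossible for a neighbour of $u'$.

**Part (a).** Let $J$ be spanned by the grid points within $\delta$ of $u_0$. By (iv), all of them satisfy the hypothesis of Proposition 2 at level $\ell_1$. At the two ends of $J$,
$$\mathbb EZ_0=r\mp(1+o(1))v^{-\alpha}.$$
The choice of $B$ gives $\lambda^k\ge v^{3\alpha-o(1)}$. Hence $k$ iterations of (1), started at a distance of order $v^{-\alpha}$ from $r$, tend to $1$ or to $\infty$ according to the side.

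At the left end, $\mathbb EZ_j$ follows (1) exactly, so $\mathbb E[1/Z_k]\to1$. At the right end, put $q_j=\mathbb E[1/Z_j]$. The function
$$F(P)=\frac{P}{f+(1-f)P}$$
is concave, and $1/Z_{j+1}=F(\prod_i1/Z_{j,i})$. Therefore $1/q_{j+1}\ge1-f+fq_j^{-s}$. Since $Z_0\ge1$, we have $q_0\le1/\mathbb EZ_0+\operatorname{Var}Z_0$. By (iii), $1/q_0\ge r+v^{-\alpha}/2$, and so $q_k\to0$. Proposition 3 now gives (a).

**Part (b).** Some grid point $u_1\in J$ has $|p_L-\frac12|\le v^{-2}$. Let $I$ be the set of points of $J$ within $\delta v^{-\eta/2}$ of $u_1$. For small $\alpha$ it has the required length. Start $Z$ at $u_1$ and $\tilde Z$ at any grid point of $I$. By (iv),
$$\mathbb E|Z_0-\tilde Z_0|\le3v^{-\eta/2}.$$

Suppose first that $x\le x_c$. Then $(s/f)^k=v^{O(\alpha)}$. Since $F$ is $1/f$-Lipschitz, $\mathbb E[1/Z_k]$ and $\mathbb E[1/\tilde Z_k]$ differ by at most $3(s/f)^kv^{-\eta/2}=o(1)$.

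Suppose next that $x>x_c$. Then (iii) gives $V(Z_0)\ge\omega_{\ell_1}^2/K^2\ge v^{-O(\alpha)}$. Moreover $\mathbb E[1/Z_k]=\frac12+o(1)\ge f$ and $e^k\le v^{1/6}$. Apply Proposition 1 with $\eta/2$ in place of $\eta$. Its constant does not depend on $\alpha$, so its hypothesis holds once $\alpha$ is small. The two expectations then differ by at most $\eta/2$.

In both cases, Proposition 3 and the choice of mesh give (b). ∎

## 4 Related Work

**Diffusion on hierarchical data.** The mean-field map is due to Sclocchi, Favero & Wyart (2025), and the exponent $\nu$ to Sclocchi et al. (2024). Both papers test the approximation numerically. Kang et al. (2026) study chains of repeated forward-backward steps on the RHM.

**Relevance of disorder.** The threshold $\nu=2$ is the criterion of Harris (1974) in one dimension. Chayes, Chayes, Fisher & Spencer (1986) proved a corresponding bound on finite-size scaling when the control parameter enters the law of independent disorder. That argument does not apply directly here, since $\epsilon$ affects neither the law of the rules nor that of the data.

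**Hierarchical pinning.** For (2) with $s=2$, Giacomin, Lacoin & Toninelli (2010) proved the Harris criterion for $\nu\ne2$. When $\nu<2$, they showed that weak disorder of variance $\beta^2$ shifts the critical point by order $\beta^{2/(2-\nu)}$. With $\beta^2=1/v$ this is our limiting width, and we borrow their use of fractional moments. Lacoin & Toninelli (2009) bounded the free-energy exponent below by 2 for Gaussian disorder.

Tang & Chaté (2001) and Derrida & Retaux (2014) predicted a transition of infinite order. For an integer-valued simplification, Collet et al. (1984) and Derrida & Retaux excluded disordered fixed points, and Chen et al. (2021) established the essential singularity. Proposition 1 is the form of that prediction needed here: it concerns the real-valued recursion, has a finite horizon, and is uniform in the initial law. Its proof uses the standard exponential tilting of a path in a branching random walk.

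## 5 Discussion and Conclusion

At large vocabulary and polynomial length, the mean-field width of the class transition is correct until the disorder created by the rules reaches order one. When $\nu<2$ this happens at length $v^{\nu/(2-\nu)}$, and the transition then stops sharpening over a polynomial range of lengths. Agreement with simulations at moderate depth therefore does not settle the critical exponent.

Several questions remain. We do not determine an exponent at fixed $v$, nor the width beyond $d=v^{x_c+c}$, and we have not optimized $c$. We do not show that $p_L$ is monotone, so the theorem describes one complete crossing. Finally, our length is defined through the reconstruction probability, as in the original derivation of $\nu$. Two-point functions of token changes and masking diffusion are not treated.

## A The Scalar Recursion

Throughout this appendix $g>1$. Recursion (2) defines a continuous map $T$ on the compact space of laws on $[1,\infty]$, and $V$ is continuous on this space. Here $\delta_1$ and $\delta_r$ denote point masses.

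**Lemma 1.** *If $\mathbb E[1/Z_k]\ge f$, then $\mathbb E[1/Z_j]\ge f$ for $j\le k$, and*
$$\mathbb P(Z_j>2f^{-i-1})\le s^{-i}\log(2/f)\qquad\text{for }i+j\le k.$$

*Proof.* The numbers $q_j=\mathbb E[1/Z_j]$ satisfy $q_{j+1}\le q_j^s/f$, so once below $f$ they stay there. Let $\rho$ be the probability to be bounded. If one of the $s^i$ level-$j$ inputs of $Z_{j+i}$ exceeds $2f^{-i-1}$, then $Z_{j+i}>2/f$. Thus $f\le q_{j+i}\le f/2+(1-\rho)^{s^i}$. ∎

**Lemma 2.** *There are $g'>1$ and $V_*>0$ such that $V(T\mu)\ge\min\{g'V(\mu),V_*\}$ for every law $\mu$.*

*Proof.* We have $V(T\mu)=0$ only for $\mu=\delta_r$. By compactness it suffices to treat small $V(\mu)$. Write $U_i=Z_{0,i}-r$ and $U=Z_1-r$, and fix a small $t>0$.

First condition on $|U_i|\le t$ for all $i$, so that $|U|\le1$. Let $a$ and $b^2$ be the conditional mean and variance of $U_1$. Conditionally,
$$\mathbb EU=f\big((r+a)^s-r^s\big),\qquad \operatorname{Var}U\ge sf^2(r+a)^{2s-2}b^2,$$
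so $\mathbb EU^2\ge s(\kappa-O(t))^2(a^2+b^2)$.

Next suppose that $|U_i|>t$ and $|U_j|\le t^2$ for all $j\neq i$. Then $|U|\ge(\kappa-O(t))|U_i|$. As $\kappa<1$, this gives $U^2\wedge1\ge(\kappa-O(t))^2(U_i^2\wedge1)$.

These $s+1$ events are disjoint, and $\mathbb P(|U_j|>t^2)\le V(\mu)/t^4$. Adding their contributions,
$$V(T\mu)\ge s(\kappa-O(t))^2\big(1-V(\mu)/t^4\big)^{s-1}V(\mu).$$
Since $s\kappa^2>1$, the claim follows. ∎

Let $\mathcal C$ be the closed set of laws with $\mathbb E[1/Z]\ge f$ and $V\ge V_*$.

**Lemma 3.** *Every $T$-invariant probability measure carried by $\mathcal C$ is concentrated on the single law $\delta_1$.*

*Proof.* Otherwise there is an ergodic such measure $\Pi$ with $\Pi(\{\delta_1\})=0$. For $\Pi$-almost every $\mu$, the orbit of $\mu$ stays in $\mathcal C$, so Lemma 1 holds for all $i$ and $j$. By Poincaré recurrence, the orbit does not converge to $\delta_1$. All statements below concern almost every $\mu$.

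*Step 1: $\mathbb E_\mu Z\ge r$ and $\mathbb E_\mu Z^2=\infty$.* The mean follows (1), so a mean below $r$ would force convergence to $\delta_1$. A mean above $r$ tends to infinity. If the mean equals $r$, the variance is positive and grows by a factor of at least $g$ at each step. In both cases the second moment tends to infinity along the orbit. By recurrence, each set $\{\mu:\mathbb E_\mu Z^2\le n\}$ is then null.

*Step 2: $sf^\theta(\mathbb E_\mu Z^\theta)^{s-1}>1$ for all $\theta\in[0,2]$.* This is clear at $\theta=0$. For $\theta\in[1,2]$, Jensen's inequality gives the lower bound $s\kappa^\theta\ge g$.

For $\theta\in(0,1)$ and $P\ge1$, concavity gives $(1-f+fP)^\theta\le1+f^\theta(P^\theta-1)$. So $A_j=\mathbb EZ_j^\theta$ satisfies
$$A_{j+1}-1\le f^\theta(A_j^s-1).$$
The ratio $(A^s-1)/(A-1)$ is increasing, and it is less than $sA^{s-1}$ for $A>1$. If $sf^\theta A_0^{s-1}\le1$, it follows that $A_j\to1$, which is excluded.

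*Step 3: truncation.* For large $Y$, Lemma 1 gives $\mu(Z\le Y)\ge\frac12$. Define
$$\Lambda_\mu(\theta)=\log\big(sf^\theta\,\mathbb E_\mu[Z^\theta;Z\le Y]^{s-1}\big),\qquad\Lambda=\int\Lambda_\mu\,d\Pi.$$
The function $\Lambda$ is smooth and convex, and it increases with $Y$. By Steps 1 and 2, its limit as $Y\to\infty$ is positive on $[0,2]$ and infinite at $2$. By compactness we can fix $Y$ such that $\Lambda>0$ on $[0,2]$ and $\Lambda(2)>\log s\ge\Lambda(0)$.

The largest minimizer of $\Lambda$ on $[0,2]$ is then less than $2$, and $\theta\Lambda'(\theta)$ vanishes there. Fix $\theta$ slightly to its right, so that
$$\Lambda'(\theta)>0,\qquad\Lambda(\theta)-\theta\Lambda'(\theta)>0.$$

*Step 4: too many disjoint events.* Evaluate (2) on a tree of depth $n$ with independent leaves of law $\mu$. Along the path from a given leaf to the root, the siblings are independent, and those at level $j$ have law $\mu_j=T^j\mu$. Let $P_j$ be the product of the $s-1$ siblings at level $j$, and let $S_i=\sum_{j<i}\log(fP_j)$.

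Tilt the law of each sibling by $Z^\theta\mathbf 1\{Z\le Y\}$. The steps of $S$ become bounded and remain independent. By Birkhoff's theorem and the strong law, $S_n/n\to\Lambda'(\theta)>0$ almost surely under the tilt. Hence, for some $h$, the tilted probability of $\inf_iS_i\ge-h$ is at least $\frac12$. Undoing the tilt,
$$s^n\,\mathbb P\big(\text{all siblings}\le Y,\ \min_{i\le n}S_i\ge-h\big)\ge\exp\Big(\sum_{j<n}\Lambda_{\mu_j}(\theta)-n\theta\Lambda'(\theta)-o(n)\Big).$$
By Birkhoff's theorem the right side tends to infinity.

Require in addition that the leaf exceed $Ye^h$. This event is independent of the siblings, and it has a fixed positive probability by Step 1. All values on the path then exceed $Y$, while no sibling does. The resulting events for two different leaves are disjoint, as one sees where their paths meet. But the probabilities of these $s^n$ events have a sum tending to infinity, a contradiction. ∎

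**Proof of Proposition 1.** We may assume $V(Z_0)>0$. Let $\theta_*=\log s/\log(1/f)<1$. Choose $\theta<\theta_*$ so close to it that $sf^\theta\le e^\beta$, where $\beta=\eta\theta/4$.

Put $Y_j=(2/\eta)f^{-(k-j)}$ and
$$A_j=\mathbb E(Z_j\wedge Y_j)^\theta,\qquad D_j=\mathbb E|Z_j\wedge Y_j-\tilde Z_j\wedge Y_j|^\theta,$$
where the two recursions run on independent copies of the coupled pair. An input above $Y_j$ forces an output above $Y_{j+1}$, so capping the inputs does not change the capped output. Telescoping the product and using subadditivity of $t\mapsto t^\theta$, we get
$$D_{j+1}\le sf^\theta(A_j+D_j)^{s-1}D_j. \tag{3}$$

Lemma 1 gives $\mathbb P(Z_j\wedge Y_j>y)\le Cy^{-\theta_*}$ for all $y\ge1$. Hence $A_j\le C$. By uniform integrability, there is also an open neighbourhood $\mathcal N$ of $\delta_1$ such that $A_j^{s-1}\le e^\beta$ whenever the law of $Z_j$ lies in $\mathcal N$.

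By Lemmas 1 and 2, this law lies in $\mathcal C$ for $C\log(2/V(Z_0))\le j\le k$. For any $\beta'>0$, an orbit segment of length $n$ in $\mathcal C$ has at most $\beta'n+C(\beta')$ terms outside $\mathcal N$. Otherwise the empirical measures of longer and longer segments would accumulate at an invariant measure charging $\mathcal C\setminus\mathcal N$, contrary to Lemma 3. Taking $\beta'$ small gives
$$\prod_{j<i}sf^\theta A_j^{s-1}\le CV(Z_0)^{-C}e^{3\beta k}\qquad(i\le k).$$

While $D_j\le\beta/s$, replacing $A_j+D_j$ by $A_j$ in (3) costs a factor of at most $e^\beta$. Also $D_0\le(\mathbb E|Z_0-\tilde Z_0|)^\theta$ and $4\beta=\eta\theta$. With a large enough constant in the hypothesis, induction gives $D_j\le\beta/s$ for all $j\le k$. Finally,
$$|\mathbb E[1/Z_k]-\mathbb E[1/\tilde Z_k]|\le1/Y_k+D_k\le\eta.\qquad∎$$

## B One Level of Random Rules

From here on, $g$ is arbitrary. Exponents in $K^{O(1)}$ depend only on $s$. An event is *negligible* if its probability is $O(v^{-A})$ for every $A$, uniformly in the level and the noise parameters. Polynomially many negligible events can be discarded at once.

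Consider the rules at level $\ell+1$. Let $\Omega=\bigcup_bG_b$, let $\iota_\sigma=\mathbf 1\{\sigma\in\Omega\}$, and let $f_v=m/v^{s-1}=f+O(1/v)$. A datum of depth $\ell+1$ consists of $s$ data of depth $\ell$, its *children*. Let $\tau$ be the tuple of their root symbols. If $\langle\cdot\rangle^\otimes$ averages over independent children, then
$$\langle\varphi\rangle_{\ell+1}=f_v^{-1}\langle\iota_\tau\varphi\rangle^\otimes. \tag{4}$$

So under the *joint law* of rules and datum, the children are independent given the lower rules. Given all of these, the top rules are uniform subject to $\tau\in\Omega$. If an event is negligible under the joint law, Markov's inequality bounds its $\langle\cdot\rangle_{\ell+1}$-probability by $v^{-A}$ outside a negligible set of rules.

**Concentration.** A polynomial $Q$ of degree at most two in independent Bernoulli($f_v$) variables satisfies $\|Q\|_n\le C(n,f)\|Q\|_2$ for every $n$ (hypercontractivity; O'Donnell, 2014, Ch. 10). Thus $|Q|\le K\|Q\|_2$ outside a negligible event. The set $\Omega$, with or without the condition $\tau\in\Omega$, arises from such variables by conditioning on an event of probability $v^{-O(1)}$. The bound therefore holds for $\Omega$ too, with $\|Q\|_2$ still computed for independent variables.

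In particular, for coefficients $t(\sigma)$ determined by the children and the lower rules,
$$\Big|\sum_{\sigma\neq\tau}t(\sigma)(\iota_\sigma-f_v)\Big|\le K\Big(\sum_{\sigma\neq\tau}t(\sigma)^2\Big)^{1/2} \tag{5}$$
outside a negligible event.

Next let $\varphi$ be a function of the children and the lower rules, and put $\|\varphi\|^2=\langle\varphi^2\rangle^\otimes$. By (4),
$$\langle\varphi\rangle_{\ell+1}-\langle\varphi\rangle^\otimes=f_v^{-1}v^{-s}\sum_\tau(\iota_\tau-f_v)\langle\varphi\mid\tau\rangle^\otimes.$$
Hence, outside a negligible event,
$$|\langle\varphi\rangle_{\ell+1}-\langle\varphi\rangle^\otimes|\le K^2\|\varphi\|/v. \tag{6}$$

**Weights of single symbols.** Let $w(\sigma)\ge0$ be determined by the children and the lower rules, and put $W(b)=\sum_{\sigma\in G_b\setminus\{\tau\}}w(\sigma)$. Fix $f<f'<1/s$. For each integer $n\ge2$ and large $v$, the expectation over the top rules satisfies
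$$\mathbb E\sum_bW(b)^n\le f'\sum_{\sigma\neq\tau}w(\sigma)^n+C_nv^{1-n}\Big(\sum_\sigma w(\sigma)\Big)^n. \tag{7}$$

To prove this, condition on the parent symbol. Each $G_b\setminus\{\tau\}$ is then a uniform subset of fixed size, with inclusion probability $\rho\le(f+o(1))/v$. Given that it contains $\sigma$, its other elements can be coupled inside an unconditioned copy. Thus, writing $W=W(b)$,
$$\mathbb EW^n\le\rho\sum_{\sigma\ne\tau}w(\sigma)\,\mathbb E(w(\sigma)+W)^{n-1}.$$
For small $\beta>0$, use $(w+W)^{n-1}\le(1+\beta)w^{n-1}+CW^{n-1}$. Young's inequality bounds the second resulting term by $\beta\,\mathbb EW^n+C'(\rho\sum w)^n$. Rearranging and summing over $b$ gives (7).

## C Proof of Proposition 2

Fix grid points $u\neq\tilde u$ at distance at most $\delta$. Write $\Delta X=(\tilde X-X)/(\tilde u-u)$ and $\delta_\ell=v^{-\alpha}\lambda^{-\ell}\ge\delta$. For a datum of depth $\ell$, put $z(b)=\pi(b)/\pi(a)$, so that $R=\sum_bz(b)$. Define
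$$\zeta=z+\delta_\ell|\Delta z|,\qquad H=\sum_b\zeta(b),\qquad S=H-R,\qquad D=\delta_\ell\Delta R.$$
Then $\tilde z\le\zeta$ and $\zeta(a)=1$, and both $|D|$ and $|\tilde R-R|$ are at most $S$. At a leaf, $R=u$ and $S=D=v^{-\alpha}$.

For children of depth $\ell$, put $y=\bigotimes_iz_i$ and $w=\bigotimes_i\zeta_i$. Telescoping the product gives $y+\delta_\ell|\Delta y|\le w$.

We call leaves both regular and good. A deeper datum is *regular* if:

- its children are good;
- $\max_bW(b)\le K^{s+1}/v$;
- (5) holds for $t=y$, $t=\delta_\ell\Delta y$ and $t=\delta_\ell|\Delta y|$.

It is *good* if it is regular and $H\le K$.

### C.1 The recursion on regular data

Primes refer to the parent, whose symbol is $a$. With $N(b)=\sum_{\sigma\in G_b\setminus\{\tau\}}y(\sigma)$, we have $z'(b)=N(b)/(1+N(a))$ for $b\neq a$. Therefore $z'(b)$ and $\delta_\ell\Delta z'(b)$ differ from $N(b)$ and $\delta_\ell\Delta N(b)$ by at most $2W(a)W(b)$. On regular data this gives
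$$\zeta'(b)\le(1+o(1))W(b)\le2K^{s+1}/v\qquad(b\neq a). \tag{8}$$

So for good children, $\sum w\le K^s$ and $\sum_{\sigma\neq\tau}w(\sigma)^2\le K^{O(1)}/v$. Put
$$e=\sum_{\sigma\neq\tau}y(\sigma)(\iota_\sigma-f_v)$$
if the children are good, and $e=0$ otherwise. Always $|e|\le K^s$. On regular data, (5) gives $|e|\le K^{O(1)}v^{-1/2}$ and
$$R'=1-f+f\prod_iR_i+e+O(K^{O(1)}/v), \tag{9}$$
$$S'\le\frac f\lambda\Big(\prod_iH_i-\prod_iR_i\Big)+O(v^{-1/3}), \tag{10}$$
$$D'=\frac f\lambda\sum_iD_i\prod_{j<i}R_j\prod_{j>i}\tilde R_j+O(v^{-1/3}). \tag{11}$$
Adding (9) and (10) yields
$$H'\le1-f+f\prod_iH_i+o(1). \tag{12}$$

### C.2 Three properties of typical rules

**Good children give a regular parent.** Fix $n\ge2$. Let $Q=\sum_{b\neq a}\zeta(b)^n$, and let $\Phi_\ell=\mathbb E[Q;\text{good}]$ under the joint law at depth $\ell$. Good children have $Q_i=o(1)$, so
$$\sum_{\sigma\neq\tau}w(\sigma)^n=\prod_i(1+Q_i)-1\le(1+o(1))\sum_iQ_i.$$
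By (7),
$$\mathbb E\Big[\sum_bW(b)^n;\text{children good}\Big]\le(sf'+o(1))\Phi_\ell+C_nv^{1-n}K^{sn}.$$
By (8), $\Phi_{\ell+1}$ is at most $1+o(1)$ times the left side. Since $sf'<1$, both are $O(v^{1-n}K^{sn})$ at all levels.

The children are therefore good with $\max W>K^{s+1}/v$ only with probability $O(vK^{-n})$. As $n$ is arbitrary, this event is negligible, and so is the failure of (5). For any fixed $A$ we may thus assume, at all levels and for all $u,\tilde u$,
$$\langle\mathbf 1\{\text{children good, datum not regular}\}\rangle_{\ell+1}\le v^{-A}. \tag{13}$$

**New errors are nearly orthogonal to old ones.** For $\varphi$ as in (6), outside a negligible event,
$$|\langle\varphi e\rangle_{\ell+1}|\le K^{O(1)}\|\varphi\|/v. \tag{14}$$
Indeed, by (4), $f_v\langle\varphi e\rangle_{\ell+1}=\sum_\tau\sum_{\sigma\neq\tau}t(\tau,\sigma)\iota_\tau(\iota_\sigma-f_v)$, with coefficients that depend only on the lower rules. By (8),
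$$|t(\tau,\sigma)|\le v^{-s}\big\langle|\varphi|\,\big|\,\tau\big\rangle^\otimes\,(2K^{s+1}/v)^{\operatorname{dist}(\tau,\sigma)},$$
where dist is the Hamming distance. The last factor is a kernel with row and column sums $K^{O(1)}$. Hence
$$\sum_{\tau,\sigma}t(\tau,\sigma)^2\le\sum_\sigma\Big(\sum_\tau|t(\tau,\sigma)|\Big)^2\le K^{O(1)}v^{-s}\|\varphi\|^2.$$
Writing $\iota_\tau=f_v+(\iota_\tau-f_v)$ shows that the polynomial has $L^2$ norm at most $K^{O(1)}\|\varphi\|/v$. This proves (14). We use (6) and (14) for a bounded number of functions per triple $(\ell,u,\tilde u)$, and assume that all these instances hold.

**The first level creates disorder.** At level 1, let $n(\tau)$ count the tuples of $\Omega$ at distance one from $\tau$. Draw $\tau,\tau'$ independently and uniformly from $\Omega$. With probability $1-o(1)$ they differ in every coordinate. In that case $n(\tau)-n(\tau')$ is the difference between the counts of $\Omega$ in two disjoint sets of equal size $\Theta(v)$.

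Given a typical value of the sum of these counts, each is hypergeometric with variance $\Theta(v)$, and so has atoms of size $O(v^{-1/2})$. Thus $|n(\tau)-n(\tau')|\ge\sqrt v/K$ with probability $1-o(1)$. By Markov's inequality, with probability tending to one over the rules, at least half of all pairs have this property.

At this level, $y(\sigma)=y_0^{\operatorname{dist}(\tau,\sigma)}$ with $y_0=(u-1)/(v-1)$. By (5), distances of at least two contribute $O(K/v)$ to $e$. So (9) gives
$$R=\text{const}+y_0n(\tau)+O(K^{O(1)}/v)$$
on all but a fraction $o(1)$ of the data. Since $R=O(1)$ at this level, we may assume for all $u$ that
$$\omega_1\ge\frac{1}{CK\sqrt v}. \tag{15}$$

### C.3 Induction over the levels

The rest of the proof is deterministic. Put $\bar S_j=\langle S;\text{good}\rangle_j$ and $\bar D_j=\langle D;\text{good}\rangle_j$. Suppose that $\ell<\ell_1$ and that, for all $j\le\ell$,
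$$|M_j-r|\le2v^{-\alpha},\qquad\omega_j^2\le v^{-3\alpha/2},\qquad\bar S_j\le2v^{-\alpha}.$$
The first bound is the hypothesis of the proposition, and the other two hold at level 0. We prove those two, together with (i)–(iv), at level $\ell+1$.

**Most data are good.** Choose $r<h_0<h$ with $1-f+fh_0^s<h$ and $fh^{s-1}<1$, and then $\vartheta\in(fh^{s-1},1)$. For $j\le\ell$, the inequalities of Chebyshev and Markov show that good data with $H>h_0$ have probability $o(1)$. By (4) and (12), regular data of depth $j+1$ with $H>h$ also have probability $o(1)$.

Let $X_j=\langle H^n;\text{regular},H>h\rangle_j$, so that $X_0=0$. If at most one child has $H_i>h$, then (12) gives $H'\le\max\{C,\vartheta\max_iH_i\}$, for a constant $C\geq h$. In every case it gives $H'\le2\prod_iH_i$. By (4), as long as $X_j\le1$,
$$X_{j+1}\le o(1)+(s/f_v)\vartheta^nX_j+C_nX_j^2.$$
For large fixed $n$ the linear coefficient is below $\frac12$, so $X_j=o(1)$ for all $j\le\ell+1$.

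Regular data that are not good therefore have probability at most $K^{-n}$. By (4) and (13), the probability $\beta_j$ of not being good satisfies
$$\beta_{j+1}\le(s/f_v)\beta_j+v^{-A}+K^{-n}.$$
Since $L=O(\log v)$, large $A$ and $n$ give $\beta_{\ell+1}\le v^{-10}$. With (8), this proves (i).

**Means and differences.** We can now average (9)–(11) over the data with good children, at a cost $K^{O(1)}v^{-10}$, and factorize by (6). Equation (9) gives (ii). Since $\lambda=sfr^{s-1}$, the other two give
$$\bar S_{\ell+1}\le(1+O(v^{-\alpha}))\bar S_\ell+O(v^{-1/3}),\qquad\bar D_{\ell+1}=(1+O(v^{-\alpha}))\bar D_\ell+O(v^{-1/3}).$$
Over $O(\log v)$ levels, these yield $\bar S_{\ell+1}\le(1+o(1))v^{-\alpha}$ and $\bar D_{\ell+1}=(1+o(1))v^{-\alpha}$. On good data, $R,\tilde R\le K$ and $\tilde R-R=(\tilde u-u)D/\delta_{\ell+1}$. This proves (iv).

**Variance.** Take $\varphi=f\big(\prod_i(R_i\wedge K)-M_\ell^s\big)$. Then $\langle\varphi\rangle^\otimes=0$, $|\varphi|\le K^s$, and
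$$\|\varphi\|^2=f^2\big((M_\ell^2+\omega_\ell^2)^s-M_\ell^{2s}\big)=(1+O(v^{-\alpha}))\,g\,\omega_\ell^2.$$
By (9) and the bound on $\beta_{\ell+1}$, the variable $R'\wedge K$ equals a constant plus $\varphi+e$, up to an error of $L^2$ norm $K^{O(1)}/v$.

Apply (6) to $\varphi$ and $\varphi^2$, and (14) to $\varphi$. Under $\langle\cdot\rangle_{\ell+1}$, both $|\operatorname{Var}\varphi-\|\varphi\|^2|$ and $|\operatorname{Cov}(\varphi,e)|$ are then at most $K^{O(1)}\|\varphi\|/v$. Use $\operatorname{Var}(\varphi+e)\ge\operatorname{Var}\varphi+2\operatorname{Cov}(\varphi,e)$ for the lower bound, and the triangle inequality for the upper bound:
$$\|\varphi\|-K^{O(1)}/v\le\omega_{\ell+1}\le\|\varphi\|+K^{O(1)}v^{-1/2}.$$

Iterating the upper bound from $\omega_0=0$ gives
$$\omega_{\ell+1}^2\le K^{O(1)}\max\{1,g^{\ell+1}\}/v\le K^{O(1)}v^{-2\alpha}\le v^{-3\alpha/2}.$$
If $g>1$, iterate the lower bound from (15). The errors $K^{O(1)}/v$ are $o(\omega_1)$ and enter through a geometric series, so $\omega_{\ell+1}^2\ge K^{-3}g^{\ell+1}/v$. This proves (iii) and completes the induction. ∎

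## D Proof of Proposition 3

On the upper levels we can afford to lose a constant factor per level, and we work with normalized beliefs. Call a datum of depth $\ell_1$ *flat* if $\pi(b)\le v^{-9/10}$ for all $b\neq a$. For a deeper datum put $w=\bigotimes_i\pi_i$. Call it flat if its children are flat, $\max_bW(b)\le v^{-1/2}$, and (5) holds for $t=w$.

We claim that flat data have $\pi(b)\le2v^{-1/2}/f$ for $b\neq a$. If the children do, then (5) shows that the normalizing constant of the parent is
$$w(\tau)+f(1-w(\tau))+O(v^{-1/5})\ge f/2.$$
Hence
$$\pi'(b)\le2W(b)/f\quad(b\neq a),\qquad\pi'(a)=F\Big(\prod_i\pi_i(\tau_i)\Big)+O(v^{-1/5}). \tag{16}$$
The claim follows by induction.

Let $\Phi_j=\mathbb E[\sum_{b\neq a}\pi(b)^n;\text{flat}]$ under the joint law at depth $\ell_1+j$, so that $\Phi_0\le v^{1-9n/10}$. We have $\sum_{\sigma\neq\tau}w(\sigma)^n\le\sum_i\sum_{b\neq\tau_i}\pi_i(b)^n$, so (7) gives
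$$\mathbb E\Big[\sum_bW(b)^n;\text{children flat}\Big]\le\Phi_j+C_nv^{1-n}.$$
By (16), $\Phi_{j+1}$ is at most $(2/f)^n$ times the left side. As $(2/f)^k\le v^{1/6}$, the left side is $O(v^{1-11n/15})$ for all $j<k$.

Since $11/15>1/2$ and $n$ is arbitrary, the event that flat children have a parent that is not flat is negligible. By (4) and (i), we may therefore assume that data that are not flat have probability at most $v^{-9}$ at every depth from $\ell_1$ to $L$.

Finally, let $E_j$ be the Wasserstein-1 distance between the law of $\pi(a)$ under $\langle\cdot\rangle_{\ell_1+j}$ and the law of $1/Z_j$. By (i), $E_0\le v^{-10}$. Apply (6) to the indicators of the events $F(\prod_i\pi_i(\tau_i))\le l/v$, for $l=0,\dots,v$. It shows that making the children independent moves the law of this variable by $O(K^2/v)$. Since $F$ is $1/f$-Lipschitz, (16) gives
$$E_{j+1}\le(s/f)E_j+O(v^{-1/5}).$$
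Thus $|p_L-\mathbb E[1/Z_k]|\le E_k=O(v^{1/6-1/5})=o(1)$. ∎
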